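# Quadratically Many Decision-Target Reversals under Informative Label Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an informatively partially classified sample outperforms a completely classified one can depend on the misclassification-cost ratio. For two Gaussian classes fitted with a common covariance matrix, the first-order ordering is known to reverse at most twice, in any dimension. We determine the order of the maximal number of reversals when the covariance matrices are fitted separately and their true difference is definite. In dimension $p$ it lies between $\Lambda_p$ and $2\Lambda_p-4p$, where $\Lambda_p=\frac{16}{9}p^2+O(p)$ is explicit. The growth is quadratic although the risk curves of any one model span a space of dimension at most $4p+1$. The lower bound is produced by missingness that increases with classification uncertainty, at any prescribed missing-label proportion, and arbitrarily close to any homoscedastic model with distinct means. With equal means, the maximum is linear in $p$. We also show that the usual logistic mechanism in the squared discriminant can produce at least $p$ reversals.

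**Index Terms:** Informative label missingness, decision-target reversal, quadratic discrimination, cost-sensitive classification, Gaussian quadratic forms, sign changes.

## 1 Introduction

In many training samples, the units left without a class label are those that were hardest to classify. Within the missing-data framework of Rubin [1], Ahfock and McLachlan [2] showed that the resulting pattern of labels can carry more information about the decision boundary than the missing labels would have supplied. Partial classification (PC) then has smaller first-order excess risk, in the sense of Efron [3], than complete classification (CC).

Later work gave general information decompositions and multiclass risk expansions [4], [5]. Unequal Gaussian covariance matrices were examined in [5], [6], and Weibull mixtures with two decision boundaries in [7]. These studies keep the loss fixed.

Setoudehtazangi and McLachlan [8] varied the cost ratio $c$, as in the cost-curve analysis of classifiers [9], and found that PC and CC can exchange order. They named this *decision-target reversal*. In their binary model the sign of the comparison is that of a quadratic polynomial in $\log c$. There are therefore at most two reversals, and they proved that informative missingness can generate both. Their general risk formula also covers unequal covariance matrices, but gives no count of the reversals.

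We determine how far a description by a few critical cost ratios extends to that case. Define

$$
\Lambda_p=\sum_{j=0}^{p-1}\bigl(4p-4j-\lfloor j/2\rfloor\bigr)_+=\frac{16}{9}p^2+O(p). \tag{1}
$$

Let $\mathcal N_p$ be the largest number of reversals over all missingness mechanisms and all Gaussian pairs in $\mathbb R^p$ with $\Sigma_1-\Sigma_2$ definite. Our main result is

$$
\Lambda_p\le \mathcal N_p\le 2\Lambda_p-4p. \tag{2}
$$

Interpolation in the space of risk curves yields only $4p$ reversals. The additional ones arise because one cancellation can be reused at a separate scale for each of many covariance eigenvalues.

The upper bound combines gamma-series expansions of quadratic forms, which go back to Ruben [10], with classical rules of signs [11], [12]. Sign changes of weighted gamma sums have also been studied in connection with the Diaconis–Perlman crossing conjecture [13] and with entropy comparison [14]. Those works compare two distributions, whereas we consider one noncentral quadratic form with a signed polynomial weight. Separation of scales is a familiar way to produce many real roots. To our knowledge, neither bound in (2) has appeared before.

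Section 2 describes the risk curves and gives the upper bound. Section 3 shows which sign patterns informative missingness can generate and gives the lower bound. Section 4 treats the squared-discriminant mechanism, and Section 5 discusses the limitations. All proofs appear in the supplementary sections that follow the references.

## 2 Cost-dependent risk in quadratic discrimination

Let $\Pr(Z=k)=\pi_k$ and $Y\mid Z=k\sim N_p(\mu_k,\Sigma_k)$, with density $f_k$, for $k=1,2$. All these parameters are estimated without restriction. We assume that the true values satisfy $\Sigma_1\succ\Sigma_2$; the opposite ordering follows by exchanging the classes. Write $E_k$ for expectation in class $k$ and $E$ for expectation under the mixture.

After an affine change of the features,

$$
\Sigma_2=I_p,\qquad \Sigma_1=\operatorname{diag}\Bigl(\frac{\rho_j}{\rho_j-1}\Bigr),\qquad \mu_2=m,\qquad \mu_1=\Sigma_1m, \tag{3}
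$$

where $1<\rho_1\le\dots\le\rho_p$. The posterior log-odds are then

$$
\eta(y)=t_0+T(y),\qquad T(y)=\sum_{j=1}^p\frac{y_j^2}{2\rho_j}.
$$

Any real $t_0$ can be obtained by a choice of priors. The $j$th coordinate of $\mu_1-\mu_2$ is $m_j/(\rho_j-1)$.

Write $\eta=\beta^\top x$, where $x=x(y)$ lists the monomials of degree at most two. Let $V_{\rm PC}$ and $V_{\rm CC}$ be the asymptotic covariance matrices of $\widehat\beta$ in the two experiments, and put

$$
D=V_{\rm PC}-V_{\rm CC},\qquad d(y)=x(y)^\top Dx(y).
$$

Suppose that misclassifying a unit from class 2 costs $c$ and misclassifying a unit from class 1 costs one. For $\log c\le t_0$ the Bayes rule is constant. For $\log c>t_0$ its boundary is the ellipsoid $\{\eta=\log c\}$. Under the moment conditions of [8, Proposition 6], the expected PC risk minus the expected CC risk at sample size $n$ is $\Psi(c)/(2n)+o(n^{-1})$, where

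$$
\Psi(c)=\int_{\eta=\log c}\frac{\pi_1f_1(y)\,d(y)}{\|\nabla\eta(y)\|}\,dS(y).
$$

As in [8], the comparison concerns this first-order coefficient. The *number of reversals* is $S(\Psi)$, where $S$ counts the sign changes of a function or sequence after zeros are discarded.

For a polynomial $F$, let $g_F$ be the density of the signed measure $B\mapsto E_2[F(Y)1\{T\in B\}]$. Polar coordinates show that $g_F$ is analytic on $(0,\infty)$. Since $\pi_1f_1=c\pi_2f_2$ on the boundary, the coarea formula gives

$$
\Psi(c)=\pi_2\,c\,g_d(\log c-t_0). \tag{4}
$$

Thus $S(\Psi)=S(g_d)$. To describe the possible functions $g_d$, set

$$
e_j=\begin{cases}4,&m_j\ne0,\\ 2,&m_j=0,\end{cases}\qquad N=\sum_{j=1}^pe_j,\qquad \kappa_j=\frac{m_j^2\rho_j}{2}.
$$

**Proposition 1.** *If $d$ has degree at most four, the Laplace transform of $g_d$ has the form*

$$
L(s)=P(s)\prod_{j=1}^p(s+\rho_j)^{-e_j-1/2}\exp\Bigl(\frac{\kappa_j}{s+\rho_j}\Bigr),\qquad \operatorname{Re}s>-\rho_1, \tag{5}
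$$

*where $P$ is a real polynomial of degree at most $N$. If the $\rho_j$ are distinct, every such $P$ arises from some $d$.*

See Supplementary Section S1 for the proof.

The representation leads to a bound that is uniform in the sizes of the $\rho_j$ and $m_j$. Define

$$
k_j=\Bigl(\sum_{i>j}e_i-\lfloor j/2\rfloor\Bigr)_+,\qquad j=0,\dots,p.
$$

**Theorem 2.** *In model (3), every symmetric matrix $D$ satisfies*

$$
S(\Psi)\le N+2k_1+2\sum_{j\ge2:\ m_j\neq0}k_j. \tag{6}
$$

*In particular, $S(\Psi)\le2\Lambda_p-4p$. If $\mu_1=\mu_2$, then $S(\Psi)\le6p-4$.*

See Supplementary Section S2 for the proof.

Because $D$ is arbitrary, Theorem 2 covers every regular missingness mechanism, and indeed every pair of regular estimators. A matching lower bound requires a matrix $D$ that a mechanism actually generates.

## 3 Risk curves generated by informative missingness

Let $M=1$ indicate a missing label, and assume $M\perp Z\mid Y$. The CC experiment observes $(Y,Z)$ and the PC experiment observes $\{Y,M,(1-M)Z\}$. We use mechanisms

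$$
q(y)=\Pr(M=1\mid Y=y)=\operatorname{expit}\{\xi_0+\xi_1u(\eta(y))\},\qquad \xi_1<0, \tag{7}
$$

where both $\xi_0$ and $\xi_1$ are estimated. The *certainty score* $u$ is a known smooth even function, strictly increasing on $[0,\infty)$. The missing-label probability is therefore strictly increasing in posterior entropy. The mechanism analysed in [2], [8] has $u(r)=r^2$.

Put $\tau=\operatorname{expit}(\eta)$. The information decomposition of [5, Theorem 2.1] gives

$$
V_{\rm PC}^{-1}=V_{\rm CC}^{-1}-E[q\,\tau(1-\tau)xx^\top]+I_M, \tag{8}
$$

where $I_M$ is the Schur complement determined by

$$
h^\top I_Mh=\min_{c_0,c_1}E\Bigl[q(1-q)\bigl\{\xi_1u'(\eta)\,h^\top x-c_0-c_1u(\eta)\bigr\}^2\Bigr]. \tag{9}
$$

That decomposition is stated for the full generative parameter. Here $\beta$ can be taken as one block of this parameter, and both correction terms lie in its diagonal block. Eliminating the other block therefore yields (8), as in [2]. The information is positive definite because $q<1$.

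The next result shows that monotone missingness places no restriction on the finite sign patterns of the risk curve.

**Proposition 3.** *Fix a model (3), a proportion $\gamma\in(0,1)$ and a polynomial $d_*$ of degree at most four. Let $\mathcal T\subset(0,\infty)$ be a finite set on which $g_{d_*}$ does not vanish. There is a mechanism (7) with $\Pr(M=1)=\gamma$ such that*

$$
\operatorname{sign}\Psi(e^{t_0+t})=\operatorname{sign}g_{d_*}(t),\qquad t\in\mathcal T.
$$

*Its score can be chosen with $\sup_r|u(r)-r^2|$ arbitrarily small.*

See Supplementary Section S3 for the proof.

The construction adds short, steep steps to the score. A step of width $\delta$ and height of order $\sqrt\delta$ in the logit of $q$ changes the label loss negligibly. It nevertheless supplies a fixed amount of information about the level sets of $\eta$ at which it is placed.

### 3.1 Existence of quadratically many reversals

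**Theorem 4.** *Fix $p\ge1$, $\gamma\in(0,1)$, class probabilities $\pi_1,\pi_2>0$ and a separation $\Delta>0$. Every neighbourhood of a homoscedastic Gaussian pair with Mahalanobis distance $\Delta$ contains a pair with $\Sigma_1\succ\Sigma_2$ for which some mechanism (7) satisfies*

$$
\Pr(M=1)=\gamma,\qquad S(\Psi)\ge\Lambda_p.
$$

*For every model (3) with equal means and distinct $\rho_j$, some mechanism (7) with $\Pr(M=1)=\gamma$ gives $S(\Psi)\ge2p$. In both cases $u(r)$ can be uniformly arbitrarily close to $r^2$.*

See Supplementary Section S4 for the proof.

The first construction takes $P(s)=s^{4p}$ in (5) and separates the $\rho_j$ widely. At the scale of the $j$th coordinate, $g_d$ resembles a derivative of order $4p-\frac92(j-1)$ of a normal density. Summing the sign changes of these derivatives gives $\Lambda_p$.

Theorems 2 and 4 together prove (2). The maximum is exactly four when $p=1$, and it is determined within a factor of two in every dimension. With equal means it lies between $2p$ and $6p-4$.

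**Table 1.** Bounds on the maximal number of reversals.

| $p$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Upper bound with a common fitted covariance [8] | 2 | 2 | 2 | 2 | 2 |
| Lower bound, Theorem 4 | 4 | 12 | 23 | 38 | 200 |
| Upper bound, Theorem 2 | 4 | 16 | 34 | 60 | 360 |

## 4 Repeated reversal under the squared-discriminant mechanism

Theorem 4 adapts the score to the model. The number of reversals remains unbounded when the score is exactly that of [2], [8].

**Theorem 5.** *For every $p\ge1$ there are a model (3) and finite parameters $\xi_0$ and $\xi_1<0$ such that the mechanism*

$$
q(y)=\operatorname{expit}\{\xi_0+\xi_1\eta(y)^2\}
$$

*produces at least $p$ reversals.*

See Supplementary Section S5 for the proof.

In this construction the mechanism is steep enough to determine the direction of $\beta$ almost exactly, leaving only its scale uncertain. The width of the unlabelled band is chosen so that the leading PC and CC variances cancel at large cost ratios. Small perturbations of the individual coordinates then take effect one after another as the cost ratio grows, and each changes the ordering.

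Each example in Theorems 4 and 5 is certified by finitely many strict inequalities. With the score fixed, the reversals therefore persist on an open set of model and mechanism parameters.

## 5 Discussion

The bound of two critical cost ratios depends on fitting a common covariance matrix. Once that restriction is removed, no bound independent of the dimension survives, even for two Gaussian classes and the standard mechanism. For ordered covariance matrices, the maximal number of reversals is of order $p$ with equal means and of order $p^2$ with unrestricted means.

These are worst-case statements about the first-order coefficient. The examples use extreme cost ratios, and the risk differences can be very small. We do not claim that all the reversals are detectable at moderate sample sizes.

Three questions remain open. The first is the leading constant in (2), which lies between $16/9$ and $32/9$. The second is whether an $O(p^2)$ upper bound holds when $\Sigma_1-\Sigma_2$ is indefinite, since our proof requires all the points $-\rho_j$ to lie on one side of the region of convergence in (5). The third is whether the exact score $u(r)=r^2$ permits superlinear growth, or unbounded growth at a fixed missing-label proportion. Theorem 5 does not prescribe that proportion.

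---

# Supplementary Material

## S1 Proof of Proposition 1

Let $s>-\rho_1$ and $w_j=\rho_j/(s+\rho_j)$. Completing the square shows that, for every polynomial $F$,

$$
E_2[F(Y)e^{-sT}]=\Phi(s)\,E^{(s)}F(Y),\qquad \Phi(s)=\prod_j w_j^{1/2}e^{m_j^2(w_j-1)/2}. \tag{10}
$$

Under $E^{(s)}$ the coordinates are independent and $Y_j\sim N(m_jw_j,w_j)$. The moment $E^{(s)}F$ is a polynomial in the $w_j$, so (10) extends analytically to $\operatorname{Re}s>-\rho_1$.

If $m_j\ne0$, then $E^{(s)}Y_j^l$ has degree exactly $l$ in $w_j$. If $m_j=0$, it vanishes for odd $l$ and has degree $l/2$ for even $l$. Thus $E^{(s)}d$ has degree at most $e_j$ in each $w_j$. Clearing denominators gives (5).

The same calculation shows that the functions $1$ and $w_j^l$, for $1\le l\le e_j$, all have the form $E^{(s)}d$. When the $\rho_j$ are distinct, partial fractions show that they span all functions $P(s)/\prod_j(s+\rho_j)^{e_j}$ with $\deg P\le N$. ∎

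## S2 Proof of Theorem 2

We use three elementary facts about real sequences indexed by $l\ge0$; see [11].

**(a)** Convolution with $(\delta^l/l!)_l$, where $\delta\ge0$, does not increase $S$. Indeed, convolution with $(1,\delta/n)$ does not increase $S$, its $n$-fold iterate converges termwise to the stated convolution, and a termwise limit cannot create sign changes.

**(b)** If $(v_l)$ has no zero terms, then $S((a_lv_l)_l)\le S(a)+S(v)$.

**(c)** A nonzero entire function $\sum_l b_lt^l$ has at most $S(b)$ positive zeros. This is Descartes' rule for power series.

**Two coefficient sequences.** Assume $P\neq0$ and fix $0<\varepsilon<1/2$. Define

$$
L_j(s)=(s+\rho_1)^{-\varepsilon}P(s)\prod_{i\le j}(s+\rho_i)^{-e_i-1/2}e^{\kappa_i/(s+\rho_i)},\qquad A_j=\varepsilon+\frac j2-\sum_{i>j}e_i.
$$

For any centre $\rho$ and all large $s$, there is a convergent expansion

$$
L_j(s)=\sum_{l\ge0}a_l\,(s+\rho)^{-A_j-l}.
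$$

We track both $a=(a_l)$ and the sequence $b_l=a_l/\Gamma(A_j+l)$. The number $A_j$ is not an integer, and exactly $k_j$ of the numbers $A_j+l$ are negative. Since $\Gamma(z+1)=z\Gamma(z)$, it follows that

$$
S\bigl((\Gamma(A_j+l))_l\bigr)=k_j,\qquad S\Bigl(\Bigl(\frac{\Gamma(A_{j-1}+l)}{\Gamma(A_j+l)}\Bigr)_l\Bigr)=k_{j-1}-k_j. \tag{11}
$$

Moving the centre from $\rho$ to $\rho+\delta$, with $\delta\ge0$, does not increase $S(b)$. To see this, use the binomial identity

$$
\Gamma(\alpha)(s+\rho)^{-\alpha}=\sum_{i\ge0}\frac{\delta^i}{i!}\,\Gamma(\alpha+i)(s+\rho+\delta)^{-\alpha-i},
$$

which holds for every noninteger $\alpha$. It shows that $b$ is convolved with $(\delta^l/l!)_l$, so (a) applies.

**Induction over the coordinates.** Let $B_j$ be the value of $S(b)$ for $L_j$ at centre $\rho_j$. For $j=1$, the sequence $a$ is the convolution of a sequence of length $N+1$ with $(\kappa_1^l/l!)_l$. Facts (a) and (b) and equation (11) give

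$$
B_1\le N+k_1.
$$

For $j\ge2$, first move the centre of $L_{j-1}$ to $\rho_j\ge\rho_{j-1}$. After this move, $S(b)\le B_{j-1}$. Multiplication by $(s+\rho_j)^{-e_j-1/2}$ leaves $a$ unchanged and replaces $A_{j-1}$ by $A_j$. If $m_j=0$, this completes the step, and (b) and (11) give

$$
B_j\le B_{j-1}+k_{j-1}-k_j.
$$

If $m_j\ne0$, use instead the bound $S(a)\le B_{j-1}+k_{j-1}$. The remaining factor $e^{\kappa_j/(s+\rho_j)}$ convolves $a$ with $(\kappa_j^l/l!)_l$, which does not increase $S(a)$. Converting back to $b$ gives

$$
B_j\le B_{j-1}+k_{j-1}+k_j=B_{j-1}+(k_{j-1}-k_j)+2k_j.
$$

The differences telescope and $k_p=0$. Hence $B_p$ is at most the right side of (6).

**Inversion.** We have $A_p=p/2+\varepsilon>0$, and the coefficients $a_l$ grow at most geometrically. Termwise inversion shows that $L_p$ is the Laplace transform of

$$
g^{(\varepsilon)}(t)=e^{-\rho_pt}\,t^{A_p-1}\sum_{l\ge0}b_lt^l,
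$$

where the series is entire. By (c), $S(g^{(\varepsilon)})\le B_p$.

Also, $g^{(\varepsilon)}$ is the convolution of $g_d$ with $t^{\varepsilon-1}e^{-\rho_1t}/\Gamma(\varepsilon)$. As $\varepsilon\downarrow0$, these kernels form an approximate identity and tend to zero uniformly away from the origin. Thus $g^{(\varepsilon)}\to g_d$ pointwise on $(0,\infty)$. Any finite pattern of strict signs of $g_d$ is inherited by $g^{(\varepsilon)}$ for small $\varepsilon$, which proves (6).

The right side of (6) is largest when all $m_j\neq0$, and it then equals $2\Lambda_p-4p$. When $m=0$, it equals $2p+2(2p-2)=6p-4$. ∎

## S3 Proof of Proposition 3

Write $V=V_{\rm CC}$. Define a matrix function entrywise by

$$
A(r)=\pi_2(1+e^r)\,g_{xx^\top}(r-t_0)\quad(r>t_0),\qquad A(r)=0\quad(r\le t_0).
$$

Then $E[w(\eta)xx^\top]=\int w(r)A(r)\,dr$. By (4), $\Psi(e^r)$ has the sign of $\operatorname{tr}\{A(r)D\}$. Choose a symmetric matrix $D_*$ with $d_*=x^\top D_*x$.

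**Step 1: a target information matrix.** Let $\mathcal A$ be the linear span of the matrices $A(r)$. The form $(A,B)\mapsto\operatorname{tr}(AVBV)$ is an inner product on $\mathcal A$. Hence there is $B\in\mathcal A$ such that

$$
\operatorname{tr}\{A(r)VBV\}=\operatorname{tr}\{A(r)D_*\}\qquad\text{for all }r.
$$

The integrals $\int b(r)A(r)\,dr$, with $b$ continuous and compactly supported in $(|t_0|,\infty)$, fill $\mathcal A$. Indeed, a linear functional annihilating all of them annihilates $A(r)$ for $r>|t_0|$, and then for all $r>t_0$ by analyticity. Choose such a function $b$ representing $B$. Since $\eta\ge-|t_0|$, we have $B=E[b(|\eta|)xx^\top]$.

For small $\varepsilon>0$, the matrix $I_*=V^{-1}-\varepsilon B$ is positive definite and

$$
I_*^{-1}-V=\varepsilon VBV+O(\varepsilon^2).
$$

This covariance difference has the required strict signs on $\mathcal T$. Fix such an $\varepsilon$, small enough also that

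$$
w(r)=\gamma\operatorname{expit}(r)\operatorname{expit}(-r)-\varepsilon b(r)\ge0\qquad(r\ge0).
$$

Then

$$
I_*=V^{-1}-\gamma E[\tau(1-\tau)xx^\top]+\int_0^\infty w(r)\{A(r)+A(-r)\}\,dr.
$$

It suffices to make $V_{\rm PC}^{-1}$ arbitrarily close to $I_*$.

**Step 2: discretization.** The last integral lies in the closed convex cone generated by the matrices $A(r)+A(-r)$, with $r>0$ and $r\ne|t_0|$. It can therefore be approximated arbitrarily well by a finite sum

$$
G=\gamma(1-\gamma)\sum_i a_i^2\{A(r_i)+A(-r_i)\},
$$

where $a_i>0$ and the $r_i>0$ are distinct and different from $|t_0|$. In particular, $A$ is continuous at every $\pm r_i$.

**Step 3: the mechanism.** Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and constant on $[1,\infty)$, with $\int(\chi')^2=1$. Put

$$
u(r)=r^2+\delta^{1/4}\sum_ia_i\,\chi\Bigl(\frac{|r|-r_i}{\delta}\Bigr),\qquad \xi_1=-\delta^{1/4},
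$$

and choose the unique $\xi_0$ for which $Eq=\gamma$. The function $u$ is a certainty score, and $u(r)-r^2\to0$ uniformly as $\delta\downarrow0$. Moreover, $\xi_0\to\operatorname{logit}\gamma$, so $q\to\gamma$ locally uniformly.

The derivative of the logit is

$$
\xi_1u'(r)=-2\delta^{1/4}r-\delta^{-1/2}\operatorname{sign}(r)\sum_ia_i\,\chi'\Bigl(\frac{|r|-r_i}{\delta}\Bigr).
$$

The first term, evaluated at $\eta$ and multiplied by $x$, tends to zero in mean square. The second has $L^1(dr)$ norm $O(\delta^{1/2})$, while its square converges to point masses of size $a_i^2$ at $\pm r_i$. Consequently,

$$
\begin{aligned}
E[q(1-q)\,\xi_1^2u'(\eta)^2xx^\top]&\to G,\\
E[q(1-q)\,\xi_1u'(\eta)\,x\,(1,u(\eta))]&\to0,\\
E[q(1-q)\,(1,u(\eta))^\top(1,u(\eta))]&\to\gamma(1-\gamma)E[(1,\eta^2)^\top(1,\eta^2)]\succ0.
\end{aligned}
$$

These are the three blocks in (9), so $I_M\to G$. Equation (8) now gives

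$$
V_{\rm PC}^{-1}\to V^{-1}-\gamma E[\tau(1-\tau)xx^\top]+G.
$$

Choosing first $G$ and then $\delta$ completes the proof. ∎

## S4 Proof of Theorem 4

The following convergence principle is used here and in Section S5.

**Lemma 6.** *Let a family of functions $g$ on $(0,\infty)$ have Laplace transforms that converge absolutely on the line $\operatorname{Re}z=1$. Suppose that on this line the transforms are bounded by a fixed polynomial in $|z|$ and converge pointwise to the transform of a distribution $G$. Then $\int g\psi\to\langle G,\psi\rangle$ for every $\psi\in C_c^\infty(0,\infty)$.*

*Proof.* If $L_g$ is the transform of $g$, Fourier inversion gives

$$
\int g\psi=\frac1{2\pi}\int L_g(1+i\omega)\Bigl\{\int\psi(t)e^{(1+i\omega)t}\,dt\Bigr\}\,d\omega.
$$

The inner integral decreases faster than every power of $|\omega|$, so dominated convergence applies. ∎

In particular, if $\psi\ge0$ and $\langle G,\psi\rangle\ne0$, then $g$ eventually takes the sign of $\langle G,\psi\rangle$ somewhere on the support of $\psi$.

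**Step 1: oscillation at one scale.** Let $\alpha>0$ be an integer or half-integer, and put $k=\lceil\alpha\rceil$. Let $\mathcal I^0$ be the identity and $\mathcal I^{1/2}$ be convolution with $(\pi t)^{-1/2}1\{t>0\}$. The operator

$$
\partial^\alpha=(d/dt)^k\,\mathcal I^{k-\alpha}
$$

multiplies Laplace transforms by $z^\alpha$.

Let $\phi$ be the standard normal density. The function $\mathcal I^{k-\alpha}\phi$ is positive, and it tends to zero at $\pm\infty$ together with all its derivatives. By the mean value theorem, each differentiation adds at least one sign change. Hence there are $k+1$ nonnegative test functions $\psi_0,\dots,\psi_k$, with disjoint ordered supports, whose integrals against $\partial^\alpha\phi$ alternate strictly in sign.

Let $h_K$ be the probability density with transform

$$
(1+z)^{-9/2}\exp\{K/(1+z)-K\}.
$$

It is the density of $X_K$, the sum of a gamma variable of shape $9/2$ and a Poisson$(K)$ number of unit exponentials, all independent. Its mean is $\nu_K=K+9/2$ and its variance is $\sigma_K^2=2K+9/2$. The standardized variable $(X_K-\nu_K)/\sigma_K$ is asymptotically standard normal as $K\to\infty$.

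The adjoint of $\partial^\alpha$ maps $\psi_l$ to a bounded continuous function $\psi_l^\dagger$. By scaling,

$$
\sigma_K^{\alpha}\Bigl\langle\partial^\alpha h_K,\ \psi_l\Bigl(\frac{\cdot-\nu_K}{\sigma_K}\Bigr)\Bigr\rangle=E\,\psi_l^\dagger\Bigl(\frac{X_K-\nu_K}{\sigma_K}\Bigr)\longrightarrow\int\psi_l\,\partial^\alpha\phi.
$$

Since $\nu_K/\sigma_K\to\infty$, the rescaled test functions are supported in $(0,\infty)$ for large $K$, and their pairings with $\partial^\alpha h_K$ alternate strictly.

Fix $K$ large enough for this to hold for every positive number among

$$
\alpha_j=4p-\tfrac92(j-1),\qquad j=1,\dots,p.
$$

Let $U\subset(0,\infty)$ be a compact interval containing all the resulting supports.

**Step 2: separation of scales.** In (3), take

$$
m_j=\sqrt{2K},\qquad \rho_1=1+\sqrt{2K}/\Delta,\qquad \rho_j=\rho_1\zeta^{j-1},
$$

where $\zeta>1$. By Proposition 1 there is a polynomial $d_*$ of degree at most four for which $P(s)=s^{4p}$.

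Up to a positive constant, the transform of $t\mapsto g_{d_*}(t/\rho_j)$ is

$$
z^{4p}\prod_{i\le j}(z+\zeta^{i-j})^{-9/2}\prod_{i>j}(1+z\zeta^{j-i})^{-9/2}\exp\Bigl(\sum_{i=1}^p\frac{K}{1+z\zeta^{j-i}}\Bigr).
$$

On $\operatorname{Re}z=1$ its modulus is at most $e^{Kp}|z|^{4p}$. As $\zeta\to\infty$ it converges to a positive multiple of

$$
z^{\alpha_j}(1+z)^{-9/2}e^{K/(1+z)}.
$$

When $\alpha_j>0$, this is a positive multiple of the transform of $\partial^{\alpha_j}h_K$. Lemma 6 and Step 1 then show that, for large $\zeta$, the function $g_{d_*}$ has at least $\lceil\alpha_j\rceil$ sign changes in $\rho_j^{-1}U$. These intervals are disjoint for large $\zeta$. Therefore

$$
S(g_{d_*})\ge\sum_{j=1}^p\bigl(\lceil\alpha_j\rceil\bigr)_+=\Lambda_p.
$$

Proposition 3 transfers these sign changes to a mechanism (7) with missing-label proportion $\gamma$.

**Step 3: location of the model.** The priors played no part in Steps 1 and 2. The first coordinate of $\mu_1-\mu_2$ equals $\Delta$, and the others tend to zero as $\zeta\to\infty$. Also $\|\Sigma_1-\Sigma_2\|=\Delta/\sqrt{2K}$. Taking $K$ large, then $\zeta$ large, and translating the features places the pair arbitrarily close to the canonical homoscedastic pair with separation $\Delta$. Every homoscedastic pair with that separation is an affine image of the canonical one, and $\Psi$ is affine invariant.

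**Equal means.** If $m=0$ and the $\rho_j$ are distinct, Proposition 1 shows that the functions $g_d$ form a space of dimension $2p+1$. There are therefore $2p+1$ points at which their values can be prescribed freely. Prescribe alternating signs and apply Proposition 3. ∎

## S5 Proof of Theorem 5

### Complete classification

The Gaussian scores in class $k$ span the centred polynomials of degree at most two. The asymptotic covariance kernel of $\log\widehat f_k$ is therefore

$$
\pi_k^{-1}\bigl\{x(y)^\top(E_kxx^\top)^{-1}x(y')-1\bigr\}.
$$

The two class estimates and the estimated prior log-odds are asymptotically independent, and the last has asymptotic variance $\pi_1^{-1}+\pi_2^{-1}$. Hence

$$
V_{\rm CC}=\sum_{k=1}^2(\pi_kE_kxx^\top)^{-1},\qquad v(y):=x^\top V_{\rm CC}\,x=\sum_{k=1}^2\frac{p+2+R_k(y)^2}{2\pi_k}, \tag{12}
$$

where $R_k(y)=(y-\mu_k)^\top\Sigma_k^{-1}(y-\mu_k)$. The second formula follows by summing the squares of the orthonormal polynomials $1$, $z_i$, $(z_i^2-1)/\sqrt2$ and $z_iz_j$ $(i<j)$ in the standardized coordinates of each class.

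### The steep limit

Define the continuous function

$$
J(r)=\beta^\top V_{\rm CC}^{-1}\beta-E[\tau(1-\tau)\eta^2\,1\{|\eta|<r\}].
$$

**Lemma 7.** *Suppose that $0<r<-t_0$ and $J(r)>0$. For the mechanism $q=\operatorname{expit}\{a(r^2-\eta^2)\}$,*

$$
V_{\rm PC}\to\beta\beta^\top/J(r)\qquad(a\to\infty).
$$

*Proof.* Put $X=a(r^2-\eta^2)$. The functions $1,X$ span the same space as $1,\eta^2$, so (9) becomes

$$
a^{-1}h^\top I_Mh=\min_{c_0,c_1}E\bigl[a\,q(1-q)(2\eta\,h^\top x-c_0-c_1X)^2\bigr]. \tag{13}
$$

Taking $h=\beta$ shows that $I_M\beta=0$ for every $a$.

Both $\{\eta=r\}$ and $\{\eta=-r\}$ are nondegenerate ellipsoids. Outside neighbourhoods of these levels, $a\,q(1-q)(1+X^2)\to0$ uniformly. Inside them, apply the coarea formula and change variable from $\eta$ to $X$. The Gram matrix of $(2\eta x,1,X)$ in (13) then converges to its Gram matrix under a product measure. The first factor is

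$$
\frac{\pi_1f_1+\pi_2f_2}{2r\|\nabla\eta\|}\,dS
$$

on the two ellipsoids, and the second is the standard logistic law of $X$. The limiting block for $(1,X)$ is nonsingular, so $I_M/a$ converges to a positive semidefinite matrix.

Let $h$ lie in the kernel of this limit. The product structure forces $c_1=0$, so $\eta\,h^\top x$ equals one constant $b$ on both ellipsoids. The quadratic polynomial $h^\top x-b\eta/r^2$ then has four zeros on every line through their common centre. It vanishes identically, and $h$ is a multiple of $\beta$.

Now write (8) in a basis consisting of $\beta$ and a basis of $\beta^\perp$. Its first diagonal entry tends to $J(r)$ and its off-diagonal block stays bounded. The smallest eigenvalue of the remaining block tends to infinity. Block inversion proves the lemma. ∎

### Construction

For a constant $\rho>1$ to be chosen, write

$$
\lambda_1=\frac{2(\rho-1)}{\pi_1}+\frac{2\rho}{\pi_2},\qquad \lambda_2=\frac{2(\rho-1)^2}{\pi_1}+\frac{2\rho^2}{\pi_2},\qquad d_*=\lambda_2\eta^2-v.
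$$

We construct a model with $t_0<0$ in which

$$
\lambda_2J(0)>1>\lambda_2J(-t_0),\qquad d_*(0)>0, \tag{14}
$$

and $S(g_{d_*})\ge p$. This suffices. By continuity there is then $r\in(0,-t_0)$ with $J(r)=1/\lambda_2$. Lemma 7 gives $x^\top Dx\to d_*$ coefficientwise, so a sufficiently large finite $a$ gives $S(\Psi)\ge p$.

**Step 1: a spherical model.** Let $Q\sim\chi_p^2$. Choose $C>p+2$ so large that

$$
E[(Q-C)^2\,1\{Q\ge2C\}]<2.
$$

Take $m=0$, all $\rho_j=\rho$, and $t_0=-C/(2\rho)$. Then $\eta=(\|y\|^2-C)/(2\rho)$.

As $\rho\to\infty$, both class laws tend to $N_p(0,I_p)$ and both priors tend to $1/2$. By (12), $V_{\rm CC}^{-1}$ tends to one quarter of the standard normal expectation of $xx^\top$. Also $\lambda_2/(4\rho^2)\to2$. It follows that

$$
\begin{aligned}
\lambda_2J(0)&\to\tfrac12E(Q-C)^2>1,\\
\lambda_2J(-t_0)&\to\tfrac12E[(Q-C)^2\,1\{Q\ge2C\}]<1,\\
d_*(0)&\to2C^2-2(p+2)>0.
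\end{aligned}
$$

Fix $\rho$ large enough for (14). Let $w_*<0$ be the value of $2\lambda_2t_0/\lambda_1$ in this model.

**Step 2: a perturbation at $p$ scales.** Set

$$
\ell_p=0,\qquad \ell_j=w_*+\tfrac12(-1)^{p-j}\quad(1\le j<p).
$$

Define $K_1=0$ and $K_j=(1+\ell_j-\ell_{j-1})/2$ for $j\ge2$. Then every $K_j\ge0$, and

$$
\ell_j=\sum_{i>j}(1-2K_i).
$$

For small $\varepsilon>0$, put

$$
\delta_i=\varepsilon^{2(p+1-i)},\qquad \rho_i=\rho+\delta_i,\qquad m_i=(2K_i\delta_i/\rho_i)^{1/2},
$$

and adjust the priors to keep $t_0$ fixed. The model converges to that of Step 1 as $\varepsilon\downarrow0$, so (14) persists.

With $\widetilde y_i=(\delta_i/\rho_i)^{1/2}y_i$, define

$$
W(y)=\sum_i\bigl(\widetilde y_i^{\,2}-2\sqrt{2K_i}\,\widetilde y_i\bigr)+\|m\|^2.
$$

Direct expansion gives

$$
R_2=2\rho T+W,\qquad R_1=2(\rho-1)T+W+\sum_i\frac{m_i^2}{\rho_i-1}.
$$

Substitute these expressions in (12). The terms in $T^2$ cancel in $d_*$, leaving

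$$
d_*=\lambda_1T\,(w_\varepsilon-W)+\Pi_\varepsilon(W). \tag{15}
$$

Here the constant $w_\varepsilon$ tends to $w_*$, and $\Pi_\varepsilon$ is a quadratic polynomial with bounded coefficients.

**Step 3: the sign at each scale.** Fix $j$ and let $\vartheta_j=\varepsilon^{2(p-j)+1}$. For a polynomial $F$, define

$$
\widetilde g_F(t)=\frac{e^{\rho t/\vartheta_j}\,g_F(t/\vartheta_j)}{\vartheta_j\,\Phi(-\rho+\vartheta_j)}.
$$

By (10), its Laplace transform at $z$ is

$$
\frac{\Phi(s)}{\Phi(-\rho+\vartheta_j)}\,E^{(s)}F,\qquad s=-\rho+\vartheta_jz.
$$

Let $\operatorname{Re}z=1$ and put $\omega_i=\delta_i/(\vartheta_jz+\delta_i)$. Then $|\omega_i|\le1$ and $\omega_i\to1\{i>j\}$. The ratio involving $\Phi$ has modulus at most one and, by the explicit formula in (10), converges to $z^{-j/2}$.

The moments of $\widetilde Y_i$ under $E^{(s)}$ are those of a normal variable with mean $\sqrt{2K_i}\,\omega_i$ and variance $\omega_i$, read as polynomials in $\omega_i$. Thus $E^{(s)}W$ and $E^{(s)}W^2$ are uniformly bounded and converge to constants. In particular,

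$$
E^{(s)}W=\sum_i(\omega_i+2K_i\omega_i^2-4K_i\omega_i)+\|m\|^2\longrightarrow\ell_j.
$$

By Lemma 6, each of $\widetilde g_1$, $\widetilde g_W$ and $\widetilde g_{W^2}$ converges, against test functions, to a constant multiple of $t^{j/2-1}/\Gamma(j/2)$. The first two constants are $1$ and $\ell_j$.

Since $\widetilde g_{TF}(t)=(t/\vartheta_j)\,\widetilde g_F(t)$ and $\vartheta_j\to0$, equation (15) gives

$$
\frac{\vartheta_j}{\lambda_1}\int\psi\,\widetilde g_{d_*}\longrightarrow\frac{w_*-\ell_j}{\Gamma(j/2)}\int\psi(t)\,t^{j/2}\,dt.
$$

Take a nonzero test function $\psi\ge0$ supported in $[1,2]$. For small $\varepsilon$, there is then a point $t_j\in[1/\vartheta_j,2/\vartheta_j]$ at which $g_{d_*}$ has the sign of $w_*-\ell_j$, namely $(-1)^{p-j+1}$.

For small $\varepsilon$ we have $t_p<t_{p-1}<\dots<t_1$, and the signs at these points alternate, beginning with a negative one. Finally, $d_*(0)>0$ implies that $g_{d_*}(t)>0$ for all sufficiently small $t>0$. Hence $S(g_{d_*})\ge p$. ∎
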